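# Convergence of the SART for Finitely Many Cone-Beam Views of a Convex Region: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2001, Jiang and Wang proved that the simultaneous algebraic reconstruction technique (SART) converges for all data when the imaging system is a non-negative matrix. Their proof uses finite dimensionality. In this paper, the undiscretized problem is settled for untruncated cone-beam projections of a bounded convex region in three dimensions, taken from finitely many sources outside its closure. It is shown that the SART converges for all data of finite weighted norm if and only if every *pair* of sources satisfies an explicit geometric condition, and that the rate is then geometric. The same condition characterizes when the cone-beam transform has closed range. For a ball, it says that no line through two sources is tangent to the ball. Under this condition, the known consistency conditions along lines through the sources are also proved to be sufficient.

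## 1 Introduction

In cone-beam computed tomography (CT), the detector is often sampled much more finely than the source trajectory. A natural model therefore keeps the sources finite in number and treats the image and each projection as functions. Such data do not determine the image, and they are commonly processed by the algebraic reconstruction technique (ART) [1] or the SART [2, 3].

Jiang and Wang [4] proved that the fully simultaneous SART converges to a weighted least squares solution, whether or not the data are consistent; see also [5]. Their Lemma 4.4 provides, by compactness, a constant $\lambda>0$ that bounds the system matrix from below on the complement of its null space. In function spaces, such a constant exists exactly when the range of the imaging operator is closed. Without it, the iteration still converges for consistent data [6], but it can do so arbitrarily slowly, and arbitrarily small noise can make it diverge.

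Historically, the closed range problem arose from the work of Smith, Solmon and Wagner [7] on the rate of the ART. Parallel beams in the plane were treated in [8, 9]. The divergent beam theory was developed in [10], and Finch and Solmon [11] studied closedness and the range for finitely many sources in the plane. Boman [12] discovered that three dimensions are different. For parallel beams, the range can fail to be closed on a smooth convex body, but it is closed if the principal curvatures do not vanish at certain boundary points; see also [13]. We know of no corresponding theorem for cone beams in three dimensions, and of no necessary and sufficient geometric condition there for either kind of beam.

A related problem is to describe the range. Projections from sources on a common line satisfy moment conditions [14, 15], whose simplest case is used for scanner calibration [16]. To our knowledge, these conditions have not been shown to suffice for a general finite set of cone-beam views.

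In the following, we solve the closed range problem for untruncated projections of any bounded convex region, and we determine the range whenever it is closed. The main step is a stable construction of an image that has a prescribed projection in one view and is invisible in the others. In § 2, we give the model, the assumptions and the geometric condition. In § 3, we carry out the construction. In § 4, we prove the convergence theorem and the range theorem.

## 2 Preliminaries

Let $f$ be an image that vanishes outside $\Omega\subset\mathbf R^3$. The imaging system is $Af=b$, where $A=(A_1,\dots,A_p)$ and

$$(A_if)(\theta)=\int_0^\infty f(a_i+r\theta)\,dr,\qquad \theta\in\Theta_i. \tag{1}$$

We make two assumptions throughout.

- $\Omega$ is non-empty, bounded, open and convex. The sources $a_1,\dots,a_p$, $p\ge2$, are distinct points outside $\overline\Omega$.
- The projections are untruncated: $\Theta_i$ consists of all unit vectors $\theta$ whose ray from $a_i$ meets $\Omega$.

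The boundary need not be smooth, and the sources may be coplanar or collinear.

The row sums of the system are the chord lengths $\ell_i=A_i1_\Omega$. The column sums are $V(x)=\sum_i|x-a_i|^{-2}$. For $\omega\in(0,2)$, the SART is

$$f^{(k+1)}(x)=f^{(k)}(x)+\frac{\omega}{V(x)}\sum_{i=1}^p\frac1{|x-a_i|^2}\left(\frac{b_i-A_if^{(k)}}{\ell_i}\right)\left(\frac{x-a_i}{|x-a_i|}\right). \tag{2}$$

Let $\mathcal X=L^2(\Omega,V\,dx)$ and $\mathcal Y=\bigoplus_iL^2(\Theta_i,d\theta/\ell_i)$, with norms $\|\cdot\|_V$ and $\|\cdot\|_W$. The Cauchy–Schwarz inequality on each ray gives $\|Af\|_W\le\|f\|_V$, and (2) reads

$$f^{(k+1)}=f^{(k)}+\omega A^*(b-Af^{(k)}). \tag{3}$$

With $N(A)$ the null space of $A$, put

$$\lambda=\inf\{\|Af\|_W:\ \|f\|_V=1,\ f\perp N(A)\text{ in }\mathcal X\}.$$

The line through two sources is their *baseline*. If a plane $\Pi$ contains $a_i$ and meets $\Omega$, let $\alpha_i(\Pi)$ be the angle subtended by $\Omega\cap\Pi$ at $a_i$.

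**Definition 2.1.** A pair of sources $a_i,a_j$ is *admissible* if either

1. its baseline meets $\overline\Omega$ in more than one point, or
2. its baseline misses $\overline\Omega$, and there is $\kappa>0$ such that

$$\operatorname{area}(\Omega\cap\Pi)\ge\kappa\,\alpha_i(\Pi)\,\alpha_j(\Pi) \tag{4}$$

for every plane $\Pi$ that contains the baseline and meets $\Omega$.

Below, $c$ denotes positive constants that depend only on $\Omega$ and the sources, and $\asymp$ denotes two-sided bounds with such constants.

We use homogeneous coordinates, in which cone beams become parallel beams. Define

$$\Gamma=\{(\tau,\tau x):\tau>0,\ x\in\Omega\}\subset\mathbf R^4,\qquad e_i=(1,a_i),$$

$$\pi_i(X_0,X')=X'-X_0a_i,\qquad C_i=\pi_i\Gamma=\{r\theta:r>0,\ \theta\in\Theta_i\}.$$

The cones $\Gamma$ and $C_i$ are *proper*: they are open and convex, and their closures contain no line. The $e_i$ are pairwise non-parallel, and $\pm e_i\notin\overline\Gamma$. We have $\pi_ie_j=a_j-a_i$. This vector or its negative lies in $\overline{C_i}$ exactly when the baseline meets $\overline\Omega$.

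We identify $f$ and $b_i$ with the homogeneous functions

$$F(\tau,\tau x)=\tau^{-2}f(x),\qquad G_i(r\theta)=r^{-1}b_i(\theta),$$

extended by zero outside $\Gamma$ and $C_i$. The symbols $\|F\|$ and $\langle F,F'\rangle$ refer to unweighted $L^2(\Omega)$. Let

$$(I_iF)(Y)=\int_{\mathbf R}F\big((0,Y)+te_i\big)\,dt,\qquad L_i=I_i1_\Gamma,\qquad \|G\|_i^2=\int_{\Theta_i}\frac{|G|^2}{L_i}\,d\theta .$$

The substitution $r=1/t$ shows that $I_iF$ corresponds to $A_if$, that $L_i\asymp\ell_i$ on $\Theta_i$, and that $\langle F,F'\rangle=\int_{\Theta_i}I_i(FF')\,d\theta$. Being a chord length of $\Gamma$, the function $L_i$ is concave on $C_i$.

It follows that averaging along $e_i$,

$$P_iF=1_\Gamma\cdot(I_iF/L_i)\circ\pi_i,$$

is an orthogonal projection with $\|P_iF\|=\|I_iF\|_i$. With $Q=\sum_iP_i$, we have $\|Af\|_W^2\asymp\langle QF,F\rangle$. Hence

$$\lambda>0\iff A\text{ has closed range}\iff Q^2\ge\mu Q\text{ for some }\mu>0. \tag{5}$$

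These conditions also say that the sum of the ranges of the $P_i$ is closed.

For $i\ne j$, define the planar convex *slices*

$$K(X)=\{(s,t):X+se_j+te_i\in\Gamma\}.$$

We call $s$ horizontal and $t$ vertical. Let $u_\varphi$, $0\le\varphi<2\pi$, be the unit vectors perpendicular to the baseline, and put $K_\varphi=K((0,u_\varphi))$. A point $x=a_i+z(a_j-a_i)+ru_\varphi$ with $r>0$ satisfies

$$\frac{(1,x)}r=(0,u_\varphi)+se_j+te_i,\qquad s=\frac zr,\quad t=\frac{1-z}r .$$

The Jacobian of $(z,r)\mapsto(s,t)$ has modulus $r^{-3}$. Therefore

$$\|F\|^2=|a_j-a_i|\int_0^{2\pi}\!\!\iint_{K_\varphi}\big|F\big((0,u_\varphi)+se_j+te_i\big)\big|^2\,ds\,dt\,d\varphi. \tag{6}$$

Suppose that the baseline misses $\overline\Omega$. Then $r\asymp1$ on $\Omega$, and every $K(X)$ with $X\in\Gamma$ is a translate of a dilate of some $K_\varphi$. The coordinates $s$ and $t$ are fixed multiples of the cotangents of the base angles of the triangle $a_ia_jx$. Thus the area, width $w$ and height $h$ of $K_\varphi$ are comparable to $\operatorname{area}(\Omega\cap\Pi)$, $\alpha_i(\Pi)$ and $\alpha_j(\Pi)$. So the pair is admissible if and only if

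$$\inf_{K_\varphi\ne\emptyset}\ \frac{\operatorname{area}(K_\varphi)}{w(K_\varphi)\,h(K_\varphi)}>0. \tag{7}$$

If $m$ is the supremum of the lengths of the horizontal chords of a bounded slice $K$, convexity gives

$$mh/2\le\operatorname{area}(K)\le mh. \tag{8}$$

## 3 Properties of the Cone-Beam Transform

It is classical that invisible images can be produced by differentiating once along each beam. We need a converse with estimates.

For a proper cone $C\subset\mathbf R^n$, let $\mathcal F(C)$ be the set of positively homogeneous, locally integrable functions on $\mathbf R^n$ that vanish outside $C$. Given finitely many non-zero vectors $v_j$, $j\in J$, write $\partial_j$ for the distributional derivative along $v_j$, and $\partial_S=\prod_{j\in S}\partial_j$. We call $\Phi$ a *potential* of $G$ if $\partial_J\Phi=G$ and $\partial_S\Phi\in\mathcal F(C)$ for every $S\subset J$.

**Proposition 3.1.** *Let $G\in\mathcal F(C)$, and let $n_j$ be the number of $l\in J$ with $v_l$ parallel to $v_j$. Suppose that*

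$$\int_{\mathbf R}s^kG(Y+sv_j)\,ds=0\quad\text{for almost every }Y \tag{9}$$

*whenever $0\le k<n_j$ and neither $v_j$ nor $-v_j$ lies in $\overline C$. Then $G$ has a potential.*

*Proof.* Choose $l\in J$. After a change of sign, we may assume $-v_l\notin\overline C$. Then

$$H(Y)=\int_{-\infty}^0G(Y+sv_l)\,ds$$

is homogeneous and locally integrable, and $\partial_lH=G$. It vanishes outside $C$. If $v_l\in\overline C$, this follows from $C+\overline C=C$. Otherwise it follows from convexity and (9) with $k=0$.

We claim that $H$ satisfies the hypothesis for $J\setminus\{l\}$. Let $\pm v_j\notin\overline C$, and denote the integral in (9) by $M_kG$. If $v_j$ is parallel to $v_l$, integration by parts shows that $M_kH$ is a multiple of $M_{k+1}G$. Hence it vanishes for $k<n_j-1$.

If $v_j$ is not parallel to $v_l$, then $\partial_lM_kH=M_kG=0$ for $k<n_j$. So the support of $M_kH$ is a union of lines parallel to $v_l$. It lies in the closed cone $\overline C+\mathbf Rv_j$. All lines in that cone are parallel to $v_j$, because $\overline C$ contains no line and meets $\mathbf Rv_j$ only at $0$. Thus $M_kH=0$, which proves the claim.

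By induction, $G=\partial_J\Phi$ with $\Phi\in\mathcal F(C)$. The hypothesis passes to subsets of $J$, so also $G=\partial_{J\setminus S}\Phi_S$ with $\Phi_S\in\mathcal F(C)$. Each $\partial_j$ is injective on distributions supported in $\overline C$. Therefore $\partial_S\Phi=\Phi_S$. □

For the rest of this section, fix a source index $i$ and a set $J$ of other source indices. Write $C=C_i$ and $L=L_i$. The symbol $\partial_j$ means differentiation along $e_j$ on $\mathbf R^4$, and along $v_j=a_j-a_i$ on $\mathbf R^3$. Thus $I_i\partial_j=\partial_jI_i$. Functions on $\mathbf R^3$ are also regarded as functions on $\mathbf R^4$ through $\pi_i$.

Define the directional distances to the boundary

$$\delta(X,\nu)=\sup\{s:X\pm s\nu\in\Gamma\},\qquad\delta_j(X)=\delta(X,e_j),\qquad d_j(Y)=\sup\{s:Y\pm sv_j\in C\}.$$

They are positive, concave, homogeneous of degree one, and bounded on bounded subsets of their cones. Put $d_S=\prod_{j\in S}d_j$.

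**Proposition 3.2.** *If $G\in\mathcal F(C)$ has degree $-1$ and has a potential $\Phi$, then*

$$\big\|\partial_{J\setminus S}\Phi/d_S\big\|_i\le c\,\|G\|_i\qquad\text{for all }S\subset J. \tag{10}$$

*Proof.* We use induction on $S$, the empty set being trivial. Let $j\in J\setminus S$, and put $U=\partial_{J\setminus(S\cup\{j\})}\Phi$ and $\beta=L^{-1}d_S^{-2}$. It suffices to prove

$$\int_{\Theta_i}\frac{|U|^2}{d_j^2}\,\beta\,d\theta\le c\int_{\Theta_i}|\partial_jU|^2\beta\,d\theta. \tag{11}$$

Both integrands have degree $-3$. Hence the unit sphere may be replaced by the cylinder of radius one about $\mathbf Rv_j$, and we may work on each generator separately. A generator that meets $C$ does so in a bounded interval or a half-line. On almost every generator, $U$ is locally absolutely continuous and vanishes at the finite endpoints.

Split each bounded interval at its midpoint. On each half, and on each half-line, use $s=d_j$ as the coordinate. A positive concave function $g$ on $C$ satisfies $g(s)\le2g(s')$ there for $s<s'$. Since $1/\beta$ is a product of $2|S|+1$ such functions, $\beta(s')\le c\beta(s)$. Therefore

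$$\frac{|U(s')|\,\beta(s')^{1/2}}{s'}\le\frac c{s'}\int_0^{s'}|\partial_jU(s)|\,\beta(s)^{1/2}\,ds .$$

Hardy's inequality in $L^2(0,\infty)$ now gives (11). □

Admissibility enters the construction only through the next proposition.

**Proposition 3.3.** *If $a_i,a_j$ is an admissible pair, then on $\Gamma$*

$$\frac1{\delta_j}\le\frac{c\,L}{\delta_i\,d_j}. \tag{12}$$

*Proof.* Fix $X\in\Gamma$, and let $K=K(X)$ and $d=d_j(\pi_iX)$. The projection of $K$ onto the $s$-axis contains $(-d,d)$. The vertical chord through the origin has length $L$, and both of its ends are at distance at least $\delta_i$ from the origin.

It suffices to find a point $Z$ on this chord with $\delta_j(Z)\ge d/c$. Indeed, the origin is a convex combination of $Z$ and an end of the chord, in which $Z$ has weight at least $\delta_i/L$. Concavity of $\delta_j$ then gives (12).

Suppose first that the baseline misses $\overline\Omega$. By (7) and (8), some $Z_1=(s_1,t_1)\in K$ has $\delta_j(Z_1)\ge w/c$, where $w$ is the width of $K$. By symmetry, assume $s_1\ge0$. Join $Z_1$ to a point of $\overline K$ with $s=-d$. The segment crosses $s=0$ at a point $Z$ in which $Z_1$ has weight $d/(d+s_1)\ge d/w$. Hence $\delta_j(Z)\ge d/c$.

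Suppose next that the baseline meets $\overline\Omega$ in a segment. The cone $\mathcal R=\{(s,t):se_j+te_i\in\overline\Gamma\}$ then has interior points, and $K+\mathcal R\subset K$. Fix $\sigma\in\{-1,1\}$, $\tau\in\mathbf R$ and $\eta>0$, independent of $X$, with $(\sigma\pm\eta,\tau)\in\mathcal R$. Choose $Z_0\in K$ with $s=-\sigma d/2$. Then $Z=Z_0+\frac d2(\sigma,\tau)$ lies on the chord, and $\delta_j(Z)\ge\eta d/2$. □

Next we construct a weight that spreads data along the rays from $a_i$. It is obtained from the characteristic function of a cone [17], which requires no smoothness of $\Omega$.

**Proposition 3.4.** *Suppose that $a_i,a_j$ is admissible for every $j\in J$. There is $\chi\in C^p(\Gamma)$, homogeneous of degree $-1$ and extended by zero, such that $I_i\chi=1$ on $C$ and*

$$|\partial_S\chi|\le\frac{c\,\delta_i}{L^2d_S}\quad\text{on }\Gamma,\qquad S\subset J. \tag{13}$$

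*Proof.* Let $\Gamma^*=\{\xi:X\cdot\xi\ge0\text{ for all }X\in\Gamma\}$. For $X\in\Gamma$, the set $B_X=\{\xi\in\Gamma^*:X\cdot\xi\le1\}$ is a convex body. By duality,

$$\max_{\xi\in B_X}|\nu\cdot\xi|=1/\delta(X,\nu). \tag{14}$$

For a homogeneous polynomial $g$ of degree $k$, writing $e^{-y}=\int_y^\infty e^{-t}dt$ gives

$$\int_{\Gamma^*}g(\xi)e^{-X\cdot\xi}\,d\xi=(k+4)!\int_{B_X}g(\xi)\,d\xi. \tag{15}$$

For $m=0,2$, let $\psi_m(X)$ be this integral with $g=(e_i\cdot\xi)^m$. Differentiating the left side and using (14) and (15), we obtain, for any non-zero vectors $\nu_1,\dots,\nu_k$ with $k\le p$,

$$|\partial_{\nu_1}\cdots\partial_{\nu_k}\psi_m|\le c\,\psi_m\prod_l\delta(X,\nu_l)^{-1}.$$

Let $\xi_0$ attain the maximum in (14) for $\nu=e_i$. On the subset $\frac34\xi_0+\frac14B_X$ of $B_X$, we have $|e_i\cdot\xi|\ge1/(2\delta_i)$. Hence $\psi_2/\psi_0\asymp\delta_i^{-2}$. By the product and chain rules, $\rho=(\psi_0/\psi_2)^p$ satisfies

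$$\rho\asymp\delta_i^{2p},\qquad|\partial_{\nu_1}\cdots\partial_{\nu_k}\rho|\le c\,\delta_i^{2p}\prod_l\delta(X,\nu_l)^{-1}. \tag{16}$$

Above a compact subset of $C$, the boundary of $\Gamma$ consists of two Lipschitz graphs, so $\delta_i$ is comparable there to the distance to the boundary. By (16), the extension of $\rho$ by zero is of class $C^p$ on $\pi_i^{-1}(C)$. We may therefore differentiate $R=I_i\rho$ under the integral sign.

From (12), (16) and $\delta_i\le L$,

$$|\partial_S\rho|\le\frac{c\,\delta_iL^{2p-1}}{d_S},\qquad R\asymp L^{2p+1},\qquad|\partial_SR|\le\frac{c\,L^{2p+1}}{d_S}.$$

Thus $\chi=\rho/R$ has the required properties. □

**Proposition 3.5.** *Suppose that $a_i,a_j$ is admissible for every $j\in J$. Let $G\in\mathcal F(C)$ have degree $-1$, finite norm $\|G\|_i$, and a potential. Then there is an image $F$ with*

$$I_iF=G,\qquad I_jF=0\quad(j\in J),\qquad\|F\|\le c\,\|G\|_i. \tag{17}$$

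*Proof.* Let $\Phi$ be the potential. We show that $F=\partial_J(\chi\Phi)$ works. Put

$$E=\frac{1_\Gamma}L\sum_{T\subset J}\frac{|\partial_T\Phi|}{d_{J\setminus T}},\qquad F_S=1_\Gamma\sum_{T\subset S}\partial_{S\setminus T}\chi\cdot\partial_T\Phi .$$

The function $E$ has degree $-2$, and $\|E\|\le c\|G\|_i$ by Proposition 3.2. In particular, $E$ is locally integrable on $\mathbf R^4$. By (13),

$$|F_S|\le c\,\frac{\delta_i}L\,d_{J\setminus S}\,E\quad\text{on }\Gamma. \tag{18}$$

For $j\in J\setminus S$, the product rule gives $\partial_jF_S=F_{S\cup\{j\}}$ inside $\Gamma$. We must check that no boundary term arises.

By (18) and (12), both $F_{S\cup\{j\}}$ and $F_S/\delta_j$ are integrable on bounded subsets of $\Gamma$, and hence on almost every chord parallel to $e_j$. Integrability of the first shows that $F_S$ has limits at the ends of the chord. Since $\delta_j$ is the distance to the nearer end, integrability of the second forces these limits to be zero. So $\partial_jF_S=F_{S\cup\{j\}}$ on all of $\mathbf R^4$.

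Take $F=F_J$, which has degree $-2$. Then $I_jF=I_j\partial_jF_{J\setminus\{j\}}=0$ for $j\in J$, and

$$I_iF=\partial_JI_i(\chi\Phi)=\partial_J\Phi=G .$$

The norm bound follows from (18) with $S=J$. □

## 4 Convergence of the SART

**Proposition 4.1.** *If every pair of sources is admissible, then $\lambda>0$.*

*Proof.* Let $b=Af$. We construct images $f_0=0,f_1,\dots,f_p$ such that $A_jf_i=b_j$ for $j\le i$ and $\|f_i\|_V\le c\|b\|_W$.

Suppose that $f_{i-1}$ is known, and let $J=\{1,\dots,i-1\}$. Then $I_j(F-F_{i-1})=0$ for $j\in J$. The $e_j$ are pairwise non-parallel, so Proposition 3.1, applied to $\Gamma$, gives a potential $\Psi$ of $F-F_{i-1}$. Therefore $I_i\Psi$ is a potential of the residual $G=G_i-I_iF_{i-1}$. Also $\|G\|_i\le c\|b\|_W$. Adding the image from Proposition 3.5 to $f_{i-1}$ gives $f_i$.

Finally, $f-f_p\in N(A)$. Hence the distance from $f$ to $N(A)$ is at most $c\|Af\|_W$. □

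For the converse, we need a lemma about the slices with $i=1$ and $j=2$.

**Lemma 4.2.** *Suppose that $a_1,a_2$ is not admissible, and let $0<\varepsilon<1/3$. For all $\varphi$ in a set of positive measure, the projection of $K_\varphi$ onto the $s$-axis contains a bounded open interval $U$ such that every horizontal chord meeting $U\times\mathbf R$ has length at most $\varepsilon|U|$.*

*Proof.* Suppose that the baseline misses $\overline\Omega$. Where $K_\varphi\ne\emptyset$, its area is continuous in $\varphi$, and its width and height are lower semicontinuous. Since (7) fails, $\operatorname{area}(K_\varphi)<\varepsilon wh/2$ on a non-empty open set of $\varphi$. By (8), we can take $U$ to be the whole projection.

Otherwise, the baseline meets $\overline\Omega$ in a single point $(1-z)a_1+za_2$, with $z\ne0,1$. Every non-empty $K_\varphi$ then has the ray through $(z,1-z)$ as its recession cone. Consequently

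$$t/s\to(1-z)/z\ne0\quad\text{as }(s,t)\to\infty\text{ in }K_\varphi. \tag{19}$$

For large $N$, the projection contains the interval $U$ with endpoints $Nz$ and $2Nz$. A chord violating the conclusion contains points $(s,t)$ and $(s',t)$ with $s\in U$ and $|s-s'|=\varepsilon|U|/2\ge\varepsilon|s|/4$. This is impossible for large $N$, since (19) implies $s'/s\to1$. □

**Proposition 4.3.** *If some pair of sources is not admissible, then $\lambda=0$.*

*Proof.* Let the pair be $a_1,a_2$, and assume that $Q^2\ge\mu Q$ with $\mu>0$. Let $B$ index the sources on its baseline, and put $Q_B=\sum_{j\in B}P_j$.

We first remove the other sources. Pass to complex scalars, and let $D_n$ be multiplication by $\exp(\sqrt{-1}\,n\varphi)$, where $\varphi(x)$ is the azimuth about the baseline. This unitary operator commutes with $P_j$ for $j\in B$.

If $j\notin B$, almost every ray from $a_j$ is skew to the baseline, and $\varphi$ has non-vanishing derivative along such a ray. The Riemann–Lebesgue lemma gives $A_jD_nf\to0$ almost everywhere. Since $|A_jD_nf|\le A_j|f|$, dominated convergence gives $P_jD_n\to0$ strongly. Hence $D_n^{-1}QD_n\to Q_B$ strongly, and

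$$Q_B^2\ge\mu Q_B. \tag{20}$$

In the decomposition (6), each $P_j$ with $j\in B$ acts on $L^2(K_\varphi)$ by averaging along a fixed direction. Test (20) on products of indicator functions of $\varphi$ with the members of a countable dense subset of $L^2(\mathbf R^2)$. This shows that (20) holds on $L^2(K_\varphi)$ for almost every $\varphi$.

Fix such a slice $K$. Let $H_j\subset L^2(K)$ be the range of $P_j$, and let $\Sigma:\bigoplus_{j\in B}H_j\to L^2(K)$ be summation. Since $\Sigma\Sigma^*=Q_B$,

$$\Big\|\sum_{j\in B}g_j\Big\|_{L^2(K)}^2\ge\mu\sum_{j\in B}\|g_j\|_{L^2(K)}^2\qquad\text{for }(g_j)\perp N(\Sigma). \tag{21}$$

If $\sum g_j=0$, differentiation along all directions but the $j$-th shows that $g_j$ is a polynomial of degree at most $|B|-2$ in one variable. Thus $\dim N(\Sigma)\le p^2$.

Fix a space $\mathcal E$ of dimension $p^2+1$ of smooth functions supported in $[1/3,2/3]$. Choose $K$ so that Lemma 4.2 also applies, with $U=(s_0,s_0+w)$. For $\phi\in\mathcal E$, put

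$$g_1(s,t)=\phi\big((s-s_0)/w\big),\qquad g_2=-P_2g_1,$$

and let the other $g_j$ be zero. Since $P_2$ averages horizontally, $g_1+g_2$ vanishes outside $U\times\mathbf R$, and its modulus is at most $\varepsilon\|\phi'\|_\infty$.

Let $M$ be the supremum of the vertical chord lengths above $U$. By concavity, those above the middle third of $U$ are at least $M/3$. Therefore

$$\|g_1+g_2\|_{L^2(K)}^2\le\varepsilon^2Mw\|\phi'\|_\infty^2,\qquad\|g_1\|_{L^2(K)}^2\ge\tfrac13Mw\|\phi\|_2^2 .$$

Some non-zero $\phi\in\mathcal E$ gives a tuple orthogonal to $N(\Sigma)$. Then (21) yields $\mu\le c\varepsilon^2$, where $c$ depends only on $\mathcal E$. This is false for small $\varepsilon$. By (5), $\lambda=0$. □

Let $P_0$ be the orthogonal projection of $\mathcal X$ onto $N(A)$. We can now prove the main theorem.

**Theorem 4.4.** *Under the assumptions of § 2, the cone-beam transform $A:\mathcal X\to\mathcal Y$ has closed range if and only if every pair of sources is admissible. For each $\omega\in(0,2)$, the following hold.*

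*(a) If every pair is admissible, then for every $b\in\mathcal Y$ and $f^{(0)}\in\mathcal X$ the SART converges to $f^{(\infty)}=P_0f^{(0)}+f^*$. Here $f^*$ is the minimizer of $\|b-Af\|_W$ of least $V$-norm. Moreover, $\|f^*\|_V\le\|b\|_W/\lambda$, and*

$$\|f^{(k)}-f^{(\infty)}\|_V\le q^k\|f^{(0)}-f^{(\infty)}\|_V,\qquad q=\max\{|1-\omega\lambda^2|,\,|1-\omega|\}<1. \tag{22}$$

*(b) If some pair is not admissible, then for a dense $G_\delta$ set of $b\in\mathcal Y$ the iterates are unbounded from every initial image. Also, for any positive sequence $\varepsilon_k\to0$, there is $f\perp N(A)$ such that the iterates for $b=Af$ and $f^{(0)}=0$ satisfy $\sup_k\|f^{(k)}-f\|_V/\varepsilon_k=\infty$.*

*Proof.* The first assertion follows from (5) and Propositions 4.1 and 4.3. Let $T=A^*A$.

In case (a), the spectrum of $T$ on $N(A)^\perp$ lies in $[\lambda^2,1]$. Hence $f^*=T^{-1}A^*b$ exists and satisfies the stated bound. By (3),

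$$f^{(k)}-f^{(\infty)}=(I-\omega T)^k(f^{(0)}-f^{(\infty)}).$$

Since $f^{(0)}-f^{(\infty)}\perp N(A)$, this gives (22).

In case (b), the non-zero spectrum of $T$ accumulates at $0$. We have $f^{(k)}=(I-\omega T)^kf^{(0)}+S_kb$, where $\|S_k\|$ is the supremum of $|1-(1-\omega\sigma)^k|/\sqrt\sigma$ over that spectrum. Thus $\sup_k\|S_k\|=\infty$. Also, $(I-\omega T)^k$ is a contraction whose norm on $N(A)^\perp$ equals one. The Banach–Steinhaus theorem, applied to $S_k$ and to $\varepsilon_k^{-1}(I-\omega T)^k$ on $N(A)^\perp$, gives both statements. □

The same construction determines the range. Consider a line that misses $\overline\Omega$ and carries the sources $a_j=a+z_jv$, $j\in B$, where $|v|=1$. For a unit vector $u\perp v$, define the moments of the data by

$$m_{j,k}(u)=\int_{\mathbf R}s^kG_j(u+sv)\,ds .$$

**Theorem 4.5.** *Suppose that every pair of sources is admissible. Then $b\in\mathcal Y$ lies in the range of $A$ if and only if the following holds on every baseline that misses $\overline\Omega$. For almost every $u$ and each $0\le k\le|B|-2$, the numbers $m_{j,k}(u)$, $j\in B$, are the values at $z_j$ of a polynomial of degree at most $k$.*

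*If no three sources are collinear, these are the pairwise conditions*

$$\int_0^\pi\frac{b_i(v\cos\gamma+u\sin\gamma)}{\sin\gamma}\,d\gamma=\int_0^\pi\frac{b_j(v\cos\gamma+u\sin\gamma)}{\sin\gamma}\,d\gamma. \tag{23}$$

*Proof.* Necessity is the known computation [14, 15]. If $b=Af$, then

$$m_{j,k}(u)=\int_0^\infty\!\!\int_{\mathbf R}f(a+zv+ru)\,\frac{(z-z_j)^k}{r^{k+1}}\,dz\,dr .$$

For sufficiency, suppose that $f_{i-1}$ matches the data for $J=\{1,\dots,i-1\}$. The residual $b-Af_{i-1}$ satisfies the moment conditions, and its components in $J$ vanish. Let $G$ be its $i$-th component.

Take $j\in J$ such that the baseline of $a_i,a_j$ misses $\overline\Omega$. This line carries $n_j$ sources with indices in $J$. For $k<n_j$, the polynomial in the condition has $n_j$ zeros, so it vanishes identically. Hence the moments of $G$ of order less than $n_j$ vanish. By homogeneity and translation in $s$, the function $G$ satisfies (9).

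Propositions 3.1 and 3.5 now give a correction that matches the $i$-th view and preserves the earlier ones. Induction completes the proof. Formula (23) is the case $k=0$, with $s=\cot\gamma$. □

Thus baselines that cross the object impose no condition, and coplanar sources impose none beyond those of their baselines.

**Corollary 4.6.**

*(a) If $\partial\Omega$ is of class $C^2$ with positive Gaussian curvature, a pair is admissible if and only if its baseline is not tangent to $\partial\Omega$.*

*(b) If $\Omega$ is a polytope, a pair is admissible whenever its baseline is coplanar with no edge.*

*(c) If $\Omega$ is a finite right circular cylinder, a pair in the midplane perpendicular to its axis is admissible if and only if its baseline passes through $\Omega$.*

*Proof.* Since $\alpha_i(\Pi)\le c\operatorname{diam}(\Omega\cap\Pi)$, condition (4) holds if the sections satisfy $\operatorname{diam}^2\le c\cdot\operatorname{area}$.

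(a) By Blaschke's rolling theorem [18], each boundary point has an inner tangent ball of a fixed radius $r$ and an enclosing tangent ball of a fixed radius $R$. A section at distance $y\le r$ from a parallel supporting plane contains a disk of radius $\sqrt{ry}$ and lies in a disk of radius $\sqrt{2Ry}$. Every other section contains a disk of radius $r$. So (4) holds whenever the baseline misses $\overline\Omega$. The lines that meet $\overline\Omega$ in exactly one point are the tangents.

(b) The baseline cannot meet $\overline\Omega$ in exactly one point. If it misses $\overline\Omega$, each of the two supporting planes through it touches only at a vertex. After rescaling, the nearby sections converge to a non-degenerate polygon. The remaining sections have area bounded below. Hence (4) holds.

(c) Let $\Omega=\{x_1^2+x_2^2<1,\ |x_3|<H\}$, and let the baseline be $x_1=D\ge0$, $x_3=0$. The cases $D<1$ and $D=1$ follow from the definition. If $D>1$, then for small $y>0$ some plane through the baseline cuts out a section lying over the circular segment $x_1>1-y$. Its area is $\asymp y^{3/2}$, whereas $\alpha_i\asymp\alpha_j\asymp y^{1/2}$. So (4) fails. □

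For parallel beams, we obtain a necessary and sufficient form of the $L^2$ case of Boman's theorem [12].

**Corollary 4.7.** *Let $\theta_1,\dots,\theta_p$ be pairwise non-parallel directions, and let $R_i\subset L^2(\Omega)$ consist of the functions constant along $\theta_i$. Then $R_1+\dots+R_p$ is closed if and only if, for each $i\ne j$, the sections of $\Omega$ parallel to $\theta_i$ and $\theta_j$ fill at least a fixed fraction of their circumscribed parallelograms with sides in these directions.*

*Proof.* Choose $\eta$ with $\eta\cdot\theta_i\ne0$ for all $i$ and $1+\eta\cdot x>0$ on $\overline\Omega$. The linear map $(X_0,X')\mapsto(X_0+\eta\cdot X',X')$ takes $\Gamma$ to the cone over a bounded convex region $\Omega'$. It takes $(0,\theta_i)$ to a multiple of $(1,a_i)$, where $a_i=\theta_i/(\eta\cdot\theta_i)$. These sources lie in the plane $\eta\cdot x=1$, which misses $\overline{\Omega'}$.

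On functions of degree $-2$, the map induces an isomorphism of the $L^2$ spaces that takes $R_i$ onto the range of $P_i$. It preserves the ratio in (7). The result follows from (5) and Theorem 4.4. □

## 5 Discussion and Conclusion

Theorem 4.4 also applies to the ART in its view-by-view orthogonal projection form. Cyclic orthogonal projections onto closed subspaces converge at a uniform geometric rate exactly when the sum of the orthogonal complements is closed [19]. For the null spaces of the $A_i$, this is again admissibility of all pairs.

The matrix iteration of [4] is related to (2) as follows. Partition $\Omega$ into voxels and each $\Theta_i$ into cells, of diameter at most $h$. Take as matrix entries the cell integrals of the projections of the voxels. The matrix SART is then (3) with $A$ replaced by $A_h=E'_hAE_h$. Here $E_h$ and $E'_h$ are the orthogonal projections onto voxelwise constant images and onto cellwise multiples of $\ell_i$, and both tend strongly to the identity.

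In the admissible case, therefore, $O(\log(1/\varepsilon))$ iterations bring the discrete iterate within $\varepsilon$ of $f^{(\infty)}$ on all sufficiently fine grids. In the other case, the matrix constants $\lambda_h$ tend to zero, because the inequality $(A_h^*A_h)^2\ge\lambda_h^2A_h^*A_h$ passes to strong limits. We do not claim that $\lambda_h$ is bounded below in the admissible case. Truncated projections, non-convex regions and the dependence of $\lambda$ on the number of views are not treated here.

In conclusion, for finitely many untruncated cone-beam views of a bounded convex region, convergence of the SART for all data is decided by the sources two at a time. When every pair is admissible, the convergence is geometric, the limit depends continuously on the data, and the moment conditions along the baselines describe the range completely.
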